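# The Price of Iso-Periodicity in Automated Production Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cycle time minimization problem of Helmberg, Hofmann, and Wenzel, $k$ robots follow fixed cyclic trajectories, may wait at prescribed points, and obey pairwise collision constraints. Schedules have to be iso-periodic, that is, each robot completes exactly one run per period. We determine how much throughput this requirement can cost. For plants with collision-free home positions and otherwise arbitrary collision tables, the worst-case ratio between the best iso-periodic cycle time and the best long-run cycle time of any schedule is
$$(1+o(1))\,\frac{\ln^2 k}{2\ln 2}\qquad(k\to\infty).$$

For the same plants, we settle two relaxations up to constant factors. With $m$ runs per period, the worst-case loss is $\Theta\big(1+\ln k/\ln(1+m/\ln k)\big)$. If robots may get $b$ runs ahead of each other, the largest possible gain over iso-periodic schedules is $\Theta(\min\{b,\ln^2k\})$. As a by-product, the worst-case gap between non-preemptive and preemptive scheduling on a conflict graph with $k$ vertices is $\Theta(\ln^2k)$. Without home positions there is no bound at all: three robots may admit a schedule with two runs per period but no iso-periodic one.

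**Keywords.** automated systems, periodic event scheduling, cyclic scheduling, throughput, graph multicoloring

## 1 Introduction

The robots of a production plant repeat fixed programs and must keep out of each other's way. Helmberg, Hofmann, and Wenzel [9] formalized the resulting timing task as the Cycle Time Minimization Problem (CTMP). They reduced it to a variant of the Periodic Event Scheduling Problem of [14], proved that variant *NP*-complete, and solved industrial instances to optimality. Optimality there refers to schedules in which every robot runs exactly once per period. The purpose of a short cycle time, however, is a high output. We therefore ask how far the optimum of the CTMP can be from the output of which the same robots are capable.

**The restriction under investigation.** Let $T_m$ be the best time per run among periodic schedules in which every robot runs $m$ times per period. Let $T_\infty$ be the best long-run time per run among all schedules. The CTMP computes $T_1$.

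These values can differ for small plants. Take ten robots of unit workload, indexed by the two-element subsets of $\{1,\dots,5\}$, and let two robots exclude each other if their sets are disjoint. Running robot $\{i,j\}$ in slots $i$ and $j$ of a period with five slots gives $T_2\le 5/2$. In contrast, $T_1=3$ is the circular chromatic number of the Petersen graph; see [17].

Our standing assumption is that each robot has a *home position* in which it obstructs no other robot. This is the case singled out as practically relevant in [9, Remark 4]. Letting the $k$ robots work one after the other then gives $T_1\le k\,T_\infty$.

**Earlier work on periodic and multi-periodic schedules.** If the processing order on each machine is fixed and the same in every cycle, a timing that repeats after one cycle is optimal in periodic job shops; see [10]. When the order may vary, this is a much-studied issue for robotic cells, where one robot serves a line of machines. One-unit cycles were conjectured to be optimal in [15], and the best of them can be found efficiently [4]. The conjecture is false [3], but in the standard cell models only a constant factor is lost [5]. These results do not cover many robots with arbitrary collision tables. Such robots are coordinated in [1], though for a single pass.

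If two robots either exclude each other completely or not at all, the question becomes one of graph multicoloring; see [6]. For equal workloads, the worst-case ratio is then $\Theta(\ln k)$ by Lovász's results on fractional covers [11] and Kneser graphs [12]. Grouping the workloads by powers of two extends the upper bound to $O(\ln^2k)$, which we regard as folklore. We know of no earlier lower bound beyond $\Omega(\ln k)$, even in this special case, and of no treatment of general collision tables.

**Mathematical contributions.** With suprema taken over all plants that have home positions and at most $k\ge2$ robots, we prove
$$\sup\frac{T_1}{T_\infty}=(1+o(1))\frac{\ln^2k}{2\ln2},\qquad
\sup\frac{T_1}{T_m}=\Theta\big(\min\{m,\ln^2k\}\big),\qquad
\sup\frac{T_m}{T_\infty}=\Theta\Big(1+\frac{\ln k}{\ln(1+m/\ln k)}\Big).$$
The first statement is asymptotic in $k$. The other two hold with absolute constants for all $k$ and $m$. In particular, the loss is bounded independently of the trajectories, the transition times, and the number of collision constraints.

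The sharp constant rests on a realization lemma. It shows that pairwise collision tables can enforce any prescribed pattern of runs so rigidly that an iso-periodic schedule can do little more than cut pieces out of that pattern. The lower bound in the third statement comes from an explicit plant whose robots are subcubes of a hypercube.

**Outline.** Section 2 extends the model of [9] to arbitrary schedules. Section 3 proves the sharp result in Theorem 6, treats bounded buffers in Corollary 10, and shows in Proposition 11 that home positions cannot be dispensed with. Section 4 establishes the dependence on $m$ in Theorem 12 and draws the consequence for conflict graphs.

## 2 Modeling Multi-Periodic Robot Cycles

The data are those of [9]. As in the application studied there, waiting times are unrestricted.

**Definition 1** (Plant)**.** A *plant* consists of a finite nonempty set of robots and a set of conflicts. Robot $r$ cyclically visits states $0,\dots,n_r-1$, where $n_r\ge2$. The transition leaving state $\alpha$ takes time $l_{r,\alpha}>0$, and $L_r:=\sum_\alpha l_{r,\alpha}$ is the *workload* of $r$.

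A *zone* of $r$ is a pair $(\alpha,\beta)$ of its states. It stands for the stretch from the departure at $\alpha$ to the arrival at the successor of $\beta$. A *conflict* is a pair of zones of different robots. The plant *has home positions* if $\alpha\le\beta$ for every zone that occurs in a conflict. The class of such plants with at most $k$ robots is $\mathcal P_k$.

Except in Proposition 11, all plants have home positions.

**Definition 2** (Schedule)**.** A *run* of $r$ is a vector of real starting times $x_0,\dots,x_{n_r-1}$ with $x_{\alpha+1}\ge x_\alpha+l_{r,\alpha}$. It *occupies* zone $(\alpha,\beta)$ during the open interval $(x_\alpha,\,x_\beta+l_{r,\beta})$. Its *span* is the open interval $(x_0,\,x_{n_r-1}+l_{r,n_r-1})$, during which it is *active*. A *schedule* is a set of runs in which runs of the same robot have disjoint spans and the two zones of a conflict are never occupied simultaneously.

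A robot at home occupies no zone. Hence we may delete runs from a schedule, and we may place finite schedules one after the other.

**Definition 3** (Cycle times)**.**

1. A schedule is *$m$-periodic* with period $\tau$ if it is invariant under a shift by $\tau$ and each robot starts exactly $m$ runs in $[0,\tau)$. The infimum of $\tau/m$ over these schedules is $T_m$. *Iso-periodic* means $1$-periodic.
2. $M_m$ is the infimum of all $H$ such that some schedule within $[0,H]$ has $m$ runs of every robot. We put $T_\infty:=\inf_m M_m/m$.
3. For a schedule on $[0,\infty)$, let $N_r(t)$ count the runs that $r$ starts in $[0,t]$. The *long-run cycle time* is $\limsup_{t\to\infty}t/\min_rN_r(t)$. The schedule has *lead at most $b$* if $|N_r(t)-N_{r'}(t)|\le b$ for all $r,r',t$. The infimum of the long-run cycle times of such schedules is $T^{[b]}$.

A bounded lead models limited buffer space between the robots. The next statement relates these quantities and justifies the interpretation of $T_\infty$.

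**Lemma 4.** No schedule has a long-run cycle time below $T_\infty$. Moreover, for all $m,b\in\mathbb N$,
$$T_\infty\le T_m\le \frac{M_m}{m}\le 2T_m,\qquad T^{[b]}\le\frac{M_b}{b},\qquad M_1\le(2b+2)\,T^{[b]}.$$

*Proof.* By time $t$, every robot has completed at least $\min_rN_r(t)-1$ runs. This gives the first claim.

Repeating a schedule with $m$ runs per robot yields an $m$-periodic schedule of lead at most $m$. Thus $T_m$ and $T^{[m]}$ are at most $M_m/m$.

In an $m$-periodic schedule with period $\tau$, every span has length at most $\tau$. The runs starting in $[0,q\tau)$ therefore show $M_{qm}\le(q+1)\tau$. Taking $q=1$ gives $M_m/m\le2T_m$, and $q\to\infty$ gives $T_\infty\le T_m$.

Finally, take a schedule with lead at most $b$ and long-run cycle time $T$. Let $t_i$ be the start of the $i$-th run of some fixed robot. Every robot starts at least two runs in $(t_i,t_{i+2b+2}]$, so it performs a complete run in this interval. Hence $M_1\le t_{i+2b+2}-t_i$ for all $i$. Since $\limsup t_i/i\le T$, the last inequality follows. □

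**Remark 5.** The CTMP of [9] uses integer times. For integer transition times, rounding all starting times down keeps a finite schedule feasible. So the optimum of the CTMP lies between $T_1$ and $M_1$. We bound $M_1$ from above and $T_1$ from below, and our examples have rational transition times, which can be scaled to integers. The results on $T_1$ thus hold for the integer model as well.

In [9], technological precedences are encoded in the same way as collisions. If they impose further conditions on schedules that are not iso-periodic, our upper bounds on $T_1$ remain valid, because there are fewer competing schedules.

**Reference schedules.** All upper bounds below start in the same way. Take a schedule with $n$ runs per robot within $[0,H]$, rescale time so that $H=n$, and repeat the schedule with period $n$. We call the result the *reference schedule*. In it, the spans of each robot have mean length at most $1$, and so $L_r\le1$. As the original ratio $H/n$ can be arbitrarily close to $T_\infty$, a bound $M_m\le c$ in these units proves $M_m\le c\,T_\infty$.

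A *window* is a compact time interval. Given finitely many windows, we keep the runs of the reference schedule contained in each of them and place the windows one after the other. This yields a schedule whose length is the total length of the windows.

Throughout, $\lambda:=\ln k$, and $|U|$ is the Lebesgue measure of $U\subset\mathbb R$. We use the Chernoff bound
$$\Pr[X\le(1-\varepsilon)\mu]\le\exp\big(-\varepsilon^2\mu/(2c)\big)\tag{1}$$
for a sum $X$ with mean $\mu$ of independent variables in $[0,c]$. It also holds for a Poisson number of such summands. See [2] for this and for the method of alterations used below.

## 3 The Price of Iso-Periodicity

This section proves the main result and then turns to bounded buffers and to the role of home positions.

**Theorem 6.**

(a) For $k\ge2$, every plant in $\mathcal P_k$ satisfies
$$T_1\le M_1\le\Big(\frac{\ln^2(2k\ln k)}{2\ln2}+4\Big)\,T_\infty .$$

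(b) For every $\varepsilon>0$ there is a constant $C$ such that, for all sufficiently large $k$, some plant in $\mathcal P_k$ satisfies
$$T_1\ge(1-\varepsilon)\,\frac{\ln^2k}{2\ln2}\cdot\frac{M_m}{m}\qquad\text{for all } m\ge C\ln^2k.$$

In particular, $\sup_{\mathcal P_k}T_1/T_\infty=(1+o(1))\ln^2k/(2\ln2)$.

*Proof of Theorem 6 (a).* Fix a reference schedule. For $k=2$ we have $M_1\le\sum_rL_r\le2$, so let $k\ge3$. Put $W:=2\lambda$ and
$$g(w):=\begin{cases}k/(e\ln2)&\text{if }0<w\le e/k,\\ \ln(kw)/(w\ln2)&\text{if }e/k<w\le W,\\ 0&\text{if }w>W.\end{cases}$$
This function is non-increasing and left-continuous. Hence $G(w):=\int_0^wg$ is concave, and there is a finite measure $\nu$ on $(0,W]$ with $\nu([w,\infty))=g(w)$.

Draw windows $[s,s+w]$ from the Poisson process on $[0,n)\times(0,W]$ with intensity $\frac1n\,ds\otimes\nu$. Their expected total length is
$$G(W)=\frac{\ln^2(kW)+1}{2\ln2}.$$
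Concatenate the windows. Each robot that has no run in any window then performs one run alone, at cost $L_r$. We claim that the expected extra cost is at most $e/k$ per robot. This is clear if $L_r\le e/k$, so assume $L_r>e/k$.

Let the runs of $r$ start at times $s_i$ and have spans of length $\ell_i$, where $\ell_{i+n}=\ell_i$. The intervals $(s_i-\ell_{i-1},s_i]$ for $1\le i\le n$ are disjoint modulo $n$. A window starting at a point $s$ of the $i$-th interval contains run $i$ whenever $w\ge s_i-s+\ell_i$. So the number of windows that contain a run of $r$ is Poisson with mean
$$\Lambda\ \ge\ \frac1n\sum_{i=1}^n\big(G(\ell_{i-1}+\ell_i)-G(\ell_i)\big).$$
Put $u_i:=(\ell_{i-1}+\ell_i)/2$. Concavity and periodicity give $\sum_iG(\ell_i)\le\sum_iG(u_i)$, whence
$$\Lambda\ \ge\ \frac1n\sum_{i=1}^n\int_{u_i}^{2u_i}g(w)\,dw .$$
Since $u_i\ge L_r$, each integral with $2u_i\le W$ is at least $\ln(kL_r)$. The $u_i$ have mean at most $1$, so at most a fraction $1/\lambda$ of them violate $2u_i\le W$. Using $L_r\le1$, we obtain
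$$\Lambda\ge(1-1/\lambda)\ln(kL_r)\ge\ln(kL_r)-1.$$
The expected extra cost is therefore $L_re^{-\Lambda}\le e/k$, as claimed.

After deleting surplus runs, we get $M_1\le G(W)+e$. The statement follows from $1/(2\ln2)+e<4$. □

For part (b), we show that there are plants for which cutting out windows is essentially the only option, and that the windows cannot be chosen much better than at random. The following notion separates these two tasks.

**Definition 7** (Pattern)**.** A *$(k,m,H)$-pattern* has at most $k$ robots. Each robot $r$ has a length $\ell_r\in(0,1]$ and $m$ *jobs*, which are closed intervals of length $\ell_r$ in $[0,H]$ with disjoint interiors. Jobs of different robots count as different. A set $U\subset\mathbb R$ *misses* $r$ if it contains no job of $r$. Its *deficit* $\operatorname{def}(U)$ is the sum of $\ell_r$ over the robots that it misses.

**Lemma 8** (Realization)**.** For every $(k,m,H)$-pattern there is a plant in $\mathcal P_k$ with $M_m\le H$ and the following property. If the plant has an iso-periodic schedule with period $\tau$, then some union $U$ of at most $k$ jobs satisfies
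$$|U|\le\tau+3\qquad\text{and}\qquad\operatorname{def}(U)\le2\tau+1.$$

*Proof.* The idea is to make the time offsets between jobs generic, so that two simultaneously active robots reveal which jobs they are imitating.

*Step 1: The plant.* For each robot choose a positive rational $L_r$ with $\ell_r-\frac1{2k}<L_r<\ell_r$. Shrink each job $J$ of $r$ to a subinterval $J^\circ=[s_J,s_J+L_r]$ in such a way that all numbers $s_J$ are linearly independent over $\mathbb Q$. Choose a positive rational $\delta\le1/(32k)$ such that every $n_r:=L_r/\delta$ is an integer of size at least $2$ and
$$\Big|\sum_Jc_Js_J\Big|\ge12\delta\qquad\text{for all integer vectors }c\ne0\text{ with }\sum_J|c_J|\le6.\tag{2}$$

Robot $r$ gets $n_r$ transitions of duration $\delta$. We use only the zones $(i,i+1)$ with $0\le i\le n_r-2$. The *master schedule* performs one run without waiting in each $J^\circ$. Two such zones of different robots form a conflict exactly if the master schedule never occupies them simultaneously. The master schedule is then feasible, so $M_m\le H$.

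*Step 2: Overlapping runs identify jobs.* Consider an iso-periodic schedule with period $\tau$. For a run $X$, let $p_X(t)$ be the time it has spent in transitions up to time $t$. This function is non-decreasing and $1$-Lipschitz. At each time of its span, $X$ occupies some zone $(i,i+1)$, and then $|p_X(t)-(i+1)\delta|\le\delta$.

Let runs $X$ and $Y$ be active at time $t$, in zones $(i,i+1)$ and $(j,j+1)$. These zones are not in conflict. So the two robots have jobs $J$ and $K$ with $|s_J+i\delta-s_K-j\delta|<2\delta$, and hence
$$\big|\,s_J+p_X(t)-s_K-p_Y(t)\,\big|<4\delta.\tag{3}$$
By (2), only one pair $(J,K)$ satisfies (3). By continuity, this pair is the same throughout the intersection of the two spans. We say that $Y$ *assigns* $J$ to $X$, and that $X$ assigns $K$ to $Y$.

Suppose that $X,Y,Z$ are active at the same time. Let $(J,K)$, $(K',Q)$, and $(Q',J')$ be the pairs belonging to $(X,Y)$, $(Y,Z)$, and $(Z,X)$. Adding the three expressions in (3) gives
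$$|s_J-s_{J'}+s_{K'}-s_K+s_{Q'}-s_Q|<12\delta.$$
By (2), $J=J'$. So $Y$ and $Z$ assign the same job to $X$.

Call a run *exceptional* if at some time it is the only active run, and *regular* otherwise. At each time in the span of a regular run $X$, the other active runs assign one and the same job to $X$. As spans are open, this job is locally constant in time, and hence constant. Denote it by $J(X)$. Any two overlapping regular runs satisfy (3) with $J=J(X)$ and $K=J(Y)$.

*Step 3: Exceptional runs have little workload.* Among three intervals with a common point, one is contained in the union of the other two. So at most two exceptional runs are active at any time. By periodicity, the runs of a robot are all exceptional or all regular. Integrating over one period shows that the robots with exceptional runs have total workload at most $2\tau$. Their lengths $\ell_r$ thus sum to at most $2\tau+1$.

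*Step 4: The jobs of regular runs have a small union.* Each remaining robot has a run that is active at time $0$ or a run with span in $[0,\tau]$. Select this run $X$, and let $U$ be the union of the jobs $J(X)$. By Step 3, $\operatorname{def}(U)\le2\tau+1$.

For the selected runs that are active at time $0$, inequality (3) places all $J(X)^\circ$ in one interval of length $2+8\delta$.

Order the other selected runs $X_1,X_2,\dots$ by starting time. Let $(x_i,y_i)$ be their spans, and put $z_i:=\max\{x_i,y_1,\dots,y_{i-1}\}$. We claim that $J(X_i)^\circ$ adds measure at most $(y_i-z_i)_++8\delta$ to the union of its predecessors.

This is clear if $z_i=x_i$. Otherwise $z_i=y_h$ for some $h<i$, and $x_h\le x_i<y_h$. Write $J=J(X_i)$ and $K=J(X_h)$. Letting $t\downarrow x_i$ in (3) gives $s_J\ge s_K-4\delta$. Letting $t\uparrow t^*:=\min\{y_i,y_h\}$ shows that $s_J+p_{X_i}(t^*)$ exceeds the right end of $K^\circ$ by at most $4\delta$. The workload that $X_i$ has left at time $t^*$ is at most $y_i-t^*=(y_i-z_i)_+$. Hence $|J^\circ\setminus K^\circ|\le(y_i-z_i)_++8\delta$, which proves the claim.

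The nonempty intervals $(z_i,y_i)$ are disjoint subsets of $[0,\tau]$. So the union of all selected $J(X)^\circ$ has measure at most $\tau+2+8(k+1)\delta\le\tau+\frac52$. Undoing the shrinking adds at most $\frac12$. □

It remains to find a pattern that is expensive to cover. We place robots on all dyadic length scales. Covering the robots of length $\ell$ will cost about $\ln(k\ell)$, and the costs of different scales will add up.

**Lemma 9.** Let $0<\varepsilon<1/10$ and let $k$ be sufficiently large. There is a $(k,m,H)$-pattern with $m\le5\lambda^2/\varepsilon^3$ and $H\le(1+2\varepsilon)m$ in which every union $U$ of at most $k$ jobs with
$$|U|\le(1-9\varepsilon)\frac{\lambda^2}{2\ln2}$$
has $\operatorname{def}(U)\ge k^\varepsilon/2$.

*Proof.* Put
$$B:=\lceil\lambda/\varepsilon\rceil,\qquad q:=\lceil4\lambda/\varepsilon^2\rceil,\qquad m:=\lceil(1-\varepsilon)q\rceil B,\qquad H:=(q+1)(B+1).$$
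For large $k$, these satisfy the stated bounds on $m$ and $H$.

*Step 1: The random pattern.* A *level* is an integer $j$ with $1/k\le2^{-j}\le\varepsilon$. Level $j$ receives $\lfloor k/\log_2k\rfloor$ robots of length $\ell=2^{-j}$. Each of them independently chooses its jobs as follows.

It draws a uniform shift $\sigma\in[0,(B+1)\ell)$ and divides $[\sigma,\sigma+q(B+1)]$ into $q/\ell$ *slots* of length $(B+1)\ell$. It uses each slot independently with probability $\ell$. In a used slot it places $B$ jobs back to back, beginning at an independent uniform offset in $[0,\ell)$ from the left end of the slot.

By (1), a robot uses fewer than $(1-\varepsilon)q$ slots with probability at most $k^{-2}$. So with probability at least $1-1/k$, every robot has at least $m$ jobs. Surplus jobs are deleted at the very end, which can only increase deficits.

*Step 2: One fixed set.* Fix a level $j$ and put $\ell=2^{-j}$. Let $V$ be a union of disjoint closed intervals of lengths $w_1,w_2,\ldots\ge\ell$ with $|V|\le\lambda^2$. Define
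$$a_j(V):=\sum_i\min\{\ell,\,w_i-\ell\}.$$
A job of level $j$ lies in the $i$-th interval exactly if it starts in a certain interval $A_i$ of length $w_i-\ell$.

Fix a robot of level $j$ and condition on its shift. If a slot $S$ is used, the expected number of its jobs starting in $A_i$ is at most $|A_i\cap S|/\ell$. So the probability $\pi_S$ that $S$ contributes a job inside $V$ satisfies
$$\pi_S\le\ell\le\varepsilon\qquad\text{and}\qquad\pi_S\le\sum_i\min\{\ell,|A_i\cap S|\}.$$
If $A_i$ contains $c_i$ slot boundaries, then
$$\sum_S\min\{\ell,|A_i\cap S|\}\le\min\{\ell,|A_i|\}+\ell c_i.$$
Averaged over the shift, $\mathbb E\,c_i\le w_i/(B\ell)$. Therefore $\mathbb E\sum_S\pi_S\le a_j(V)+\varepsilon\lambda$.

Given the shift, the slots are independent. We have $1-x\ge e^{-(1+\varepsilon)x}$ on $[0,\varepsilon]$, so Jensen's inequality yields
$$\Pr[V\text{ misses the robot}]=\mathbb E\prod_S(1-\pi_S)\ge\exp\big(-(1+\varepsilon)(a_j(V)+\varepsilon\lambda)\big).$$

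Call $V$ *light* for level $j$ if $a_j(V)\le\ln(k\ell)-4\varepsilon\lambda$. For light $V$, the last bound is at least $k^{2\varepsilon}/(k\ell)$. The level has at least $k^{1-\varepsilon}$ robots, so $V$ misses at least $k^\varepsilon2^j$ of them in expectation. By (1),
$$\Pr[\operatorname{def}(V)<k^\varepsilon/2]\le\exp(-k^\varepsilon2^j/8).$$

*Step 3: All sets at once.* Consider those $V$ whose endpoints lie in the grid $k^{-2}\mathbb Z\cap[0,H]$. The grid has fewer than $k^3$ points, and $V$ has at most $\lambda^22^j$ components. So level $j$ has at most $\exp(6\lambda^32^j)$ such sets. Since
$$\sum_j\exp\big(-2^j(k^\varepsilon/8-6\lambda^3)\big)=o(1),$$
we can fix an outcome in which all robots have at least $m$ jobs and every light grid set of every level has deficit at least $k^\varepsilon/2$.

*Step 4: Some level is light.* Let $U$ be as in the statement. Round its jobs outward to the grid. This gives $U'\supset U$ with $|U'|\le|U|+1\le\lambda^2$. Let $V_j$ consist of the components of $U'$ of length at least $2^{-j}$.

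For $w\ge\ell$ we have $\min\{\ell,w-\ell\}=|[0,w]\cap[\ell,2\ell]|$. The intervals $[\ell,2\ell]$ of different levels have disjoint interiors, so
$$\sum_ja_j(V_j)\le|U'|.$$
On the other hand,
$$\sum_j\big(\ln(k2^{-j})-4\varepsilon\lambda\big)\ge(1-8\varepsilon)\frac{\lambda^2}{2\ln2}-O_\varepsilon(\lambda)>|U'|.$$
Hence $V_j$ is light for some level $j$. The estimate in Step 2 counted only robots of level $j$, so the outcome in Step 3 may be taken such that these robots alone contribute $k^\varepsilon/2$ to $\operatorname{def}(V_j)$. A robot of level $j$ that is missed by $V_j$ is also missed by $U'$, and thus by $U$. □

*Proof of Theorem 6 (b).* Apply Lemma 9 with a small $\varepsilon'$ to obtain a $(k,m_0,H)$-pattern, and realize it by Lemma 8. Suppose there were an iso-periodic schedule with period $\tau\le(1-9\varepsilon')\lambda^2/(2\ln2)-3$. The two lemmas would give $k^{\varepsilon'}/2\le2\tau+1$, which is false for large $k$. Hence
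$$T_1\ge(1-9\varepsilon')\frac{\lambda^2}{2\ln2}-3.$$
For $m\ge m_0/\varepsilon'$, concatenation gives $M_m\le\lceil m/m_0\rceil H\le(1+\varepsilon')(1+2\varepsilon')\,m$. The claim follows for small enough $\varepsilon'$ with $C=5/\varepsilon'^4$. □

Thus nearly the full gain is already reached with $O(\ln^2k)$ runs per period. This determines what buffers of any size can achieve.

**Corollary 10.** For all $k\ge2$ and $b\ge1$, both $\sup_{\mathcal P_k}T_1/T_b$ and $\sup_{\mathcal P_k}T_1/T^{[b]}$ are $\Theta(\min\{b,\ln^2k\})$, with absolute constants.

*Proof.* By Lemma 4, $T_1\le M_1\le M_b\le2b\,T_b$ and $T_1\le(2b+2)T^{[b]}$. Both denominators are at least $T_\infty$, so Theorem 6 (a) completes the upper bound.

Both denominators are at most $M_b/b$. Apply Theorem 6 (b) with $\varepsilon=1/2$ and $k':=\min\{k,\lfloor e^{\sqrt{b/C}}\rfloor\}$ robots. This gives a ratio of $\Omega(\ln^2k')$. If $k'$ is too small for the theorem to apply, then $\min\{b,\ln^2k\}$ is bounded and a single robot suffices. □

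We now drop the home positions. A zone $(\alpha,\beta)$ with $\alpha>\beta$, which the model of [9] also permits, is occupied from the departure at $\alpha$ in one run until the end of transition $\beta$ in the next. The following example uses a curve on the three-dimensional torus, in the spirit of Hedlund's example [8] on shortest geodesics.

**Proposition 11.** Some plant with three robots and without home positions has a $2$-periodic schedule but no iso-periodic schedule.

*Proof.* For $r=1,2,3$ let
$$f_r(\theta):=\theta+\tfrac1{20}\cos(\pi\theta+2\pi r/3).$$
These functions have positive derivatives, their mean is $\theta$, and $f_r(\theta+2)=f_r(\theta)+2$. If $f_r(\theta)-f_r(\theta')$ is an integer $z$, then $|\theta-\theta'-z|\le1/10$. If $z$ is even, then $\theta=\theta'+z$.

Consider $\gamma:=(f_1,f_2,f_3)\colon\mathbb R/2\mathbb Z\to(\mathbb R/\mathbb Z)^3$. If $\gamma(\theta)=\gamma(\theta')$, the three integers $z$ coincide, and averaging gives $\theta=\theta'+z$. An odd $z$ would force all three cosines to vanish, which is impossible. So the image $\Gamma$ of $\gamma$ is a smoothly embedded circle with winding vector $(2,2,2)$.

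The curve $\Gamma$ is determined by its three planar projections. Indeed, let a point $p$ agree with $\gamma(\theta_{rs})$ in coordinates $r$ and $s$, for all $r<s$. Then
$$f_1(\theta_{12})-f_1(\theta_{13}),\qquad f_3(\theta_{13})-f_3(\theta_{23}),\qquad f_2(\theta_{23})-f_2(\theta_{12})$$
are integers whose sum has absolute value at most $3/10$. So the sum is zero, and one of them is even. The two parameters involved agree modulo $2$, whence $p\in\Gamma$.

Let $O$ be an open tubular neighborhood of $\Gamma$. By compactness, there is an $n\ge3$ such that $O$ contains every point whose three planar projections lie within $2/n$, in the maximum norm, of the respective projections of $\Gamma$.

Give each robot $n$ unit transitions and the zones $(i,\,i+1\bmod n)$. In the master schedule, robot $r$ starts its $i$-th transition, $i\in\mathbb Z$, at time $c\,f_r^{-1}(i/n)$. Here $c$ is so large that consecutive starts are at least $1$ apart. Two such zones of different robots form a conflict exactly if this schedule never occupies them simultaneously. The master schedule is then feasible and $2$-periodic. Whenever it has robot $r$ in zone $(i,i+1)$ at time $c\theta$, the value $f_r(\theta)$ lies in the arc $[i/n,(i+2)/n]$ of $\mathbb R/\mathbb Z$.

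In any periodic schedule, define the position of a robot as its time spent in transitions since leaving state $0$, divided by $n$. This is a continuous function into $\mathbb R/\mathbb Z$. The robot always occupies some zone, and its position lies in the corresponding arc. Zones occupied simultaneously are not in conflict, so the position vector stays in $O$.

An iso-periodic schedule would thus trace a closed curve in $O$ with winding vector $(1,1,1)$. But $O$ deformation retracts onto $\Gamma$, so only integer multiples of $(2,2,2)$ occur. □

## 4 Several Runs per Period

Corollary 10 compares $m$-periodic schedules with iso-periodic ones. We now compare them with the true optimum.

**Theorem 12.** For all $k\ge2$ and $m\ge1$,
$$\sup_{\mathcal P_k}\frac{T_m}{T_\infty}=\Theta\Big(1+\frac{\ln k}{\ln(1+m/\ln k)}\Big)$$
with absolute constants. The lower bound holds even for plants in which the only zone used by each robot is its whole run.

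The lower bound needs a variant of Hansel's lemma [7] in which a long interval costs only the logarithm of its length. Let $H$ be a power of two. The *dyadic intervals* are the half-open intervals obtained from $[0,H)$ by repeated halving. Powers of two may have negative exponents.

**Lemma 13.** Let $u$ be a power of two. For each $a$ in a finite set $A$, let $\mathcal Q_a$ be a family of disjoint dyadic intervals of length at least $u$, each labeled $0$ or $1$. Suppose that for all $a\ne a'$, some member of $\mathcal Q_a$ meets a member of $\mathcal Q_{a'}$ with the opposite label. Then
$$\sum_{a\in A}2^{-c_a}\le1,\qquad\text{where}\quad c_a:=\sum_{Q\in\mathcal Q_a}\Big(4+\log_2\frac{|Q|}{u}\Big).$$

*Proof.* Independently mark each dyadic interval of length $2^su$, $s\ge0$. The marks $0$ and $1$ each have probability $2^{-s-3}$, and otherwise the mark is $*$. Let $\mathcal E_a$ be the event that every $Q\in\mathcal Q_a$ is marked with its label and all dyadic intervals properly containing $Q$ are marked $*$. These requirements are consistent because the members of $\mathcal Q_a$ are disjoint.

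For a single $Q$, the second requirement has probability at least $1-\sum_{s\ge1}2^{-s-2}=3/4$. By independence of the marks, $\Pr[\mathcal E_a]\ge2^{-c_a}$.

Dyadic intervals that meet are equal or nested. So the hypothesis makes the events $\mathcal E_a$ pairwise disjoint. □

*Proof of Theorem 12.* *Upper bound.* Fix a reference schedule and put
$$x:=m/\lambda,\qquad B:=2+x,\qquad A:=8m+64B\lambda,\qquad K:=\lceil\log_B(2k)\rceil.$$
For $0\le j<K$, draw windows of length $w_j:=4B^{-j}$ whose starting points form a Poisson process on $[0,n)$ with intensity $A/(nw_j)$. The expected total length of all windows is $AK$.

A run has *class* $j$ if the length of its span lies in $(w_j/(2B),\,w_j/2]$. The classes cover all lengths in $(1/k,2]$. So if $L_r>1/k$, at least half of the runs of $r$ have a class.

Credit each window of length $w_j$ with the runs of $r$ of class $j$ that it contains. There are at most $2B$ of them. The total credit has mean at least
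$$\frac n2\cdot\frac{A}{2n}=\frac A4=2m+16B\lambda.$$
By (1), it is below $m$ with probability at most $e^{-\lambda}=1/k$.

Concatenate the windows, and let each robot with fewer than $m$ runs perform $m$ runs alone. The expected extra cost is at most $m/k$ per robot, also when $L_r\le1/k$. Thus
$$\frac{T_m}{T_\infty}\le\frac{AK}{m}+1\le\Big(72+\frac{128}{x}\Big)\Big(1+\frac{2\lambda}{\ln(2+x)}\Big)+1.$$
For $x\ge1$, this has the claimed order. For $x<1$, it is $O(\lambda/x)$, and $1/x\le1/\ln(1+x)$.

*Lower bound.* The ratio is always at least $1$. So it suffices to prove the bound $\Omega(\lambda/\ln(1+m/\lambda))$ for $k\ge144$. Put $d:=\lfloor\log_{12}k\rfloor\ge2$.

*Step 1: The plant.* Take disjoint coordinate sets $D$ and $E$ with $d$ and $2^d$ elements, and let $\Omega:=\{0,1\}^{D\cup E}$. There is one robot $(I,v,a,a')$ for each $I\subset D$, each $v\in\{0,1\}^I$, and all distinct $a,a'\in E$. This makes at most $3^d4^d\le k$ robots. The robot $(I,v,a,a')$ has workload $2^{-|I|}$ and is associated with the subcube
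$$\{\omega\in\Omega:\ \omega|_I=v,\ \omega_a=1,\ \omega_{a'}=0\}.$$
Two robots exclude each other for their whole runs exactly if their subcubes are disjoint.

Spend one unit of time on each $\omega\in\Omega$. During this time, let all robots whose subcubes contain $\omega$ run back to back. Each robot then performs $2^{|I|}\cdot2^{-|I|-2}|\Omega|=|\Omega|/4$ runs. Hence $T_\infty\le4$.

*Step 2: A schedule is a walk in the cube.* Take a schedule with $m$ runs per robot within $[0,H]$. Enlarge $H$ to a power of two, losing at most a factor $2$. Call the dyadic intervals of length $2^{-d-1}$ *cells*.

The robots that are active throughout the interior of a cell have pairwise intersecting subcubes. Such subcubes have a common point. Choosing one for each cell gives a map $\omega\colon[0,H)\to\Omega$ that is constant on cells.

Put $\ell_j:=2^{-j-1}$. For $|I|=j$, each span of robot $(I,v,a,a')$ contains the interior of a dyadic interval of length $\ell_j$. Therefore
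$$\omega|_I=v,\quad\omega_a=1,\quad\omega_{a'}=0\qquad\text{on at least }m\text{ dyadic intervals of length }\ell_j.\tag{4}$$

*Step 3: Every scale needs many pieces.* Let $B=1$ if $m<d$. Otherwise let $B$ be the largest power of two with $Bd\le m$. For powers of two $y$, define
$$\varphi(y):=\begin{cases}0&\text{if }y<1,\\ y&\text{if }1\le y<B,\\ B\,(4+\log_2(y/B))&\text{if }y\ge B,\end{cases}\qquad\psi(y):=\frac{\varphi(y)}{y}.$$
Summing over all powers of two gives
$$\sum_y\psi(y)=\log_2B+\sum_{s\ge0}(4+s)2^{-s}=\log_2B+10.\tag{5}$$

Fix $I$ with $|I|=j$ and $v\in\{0,1\}^I$. Consider the maximal dyadic intervals on which all coordinates in $I\cup\{a\}$ are constant. Those on which $\omega|_I=v$ are the *pieces* of $a\in E$, and we label them by $\omega_a$. Let $\Phi(I,v,a)$ be the sum of $\varphi(|Q|/\ell_j)$ over the pieces $Q$ of $a$. We claim that
$$\Phi(I,v,a)\ge Bd/2\qquad\text{for at least half of all }a\in E.\tag{6}$$

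Suppose not. Then more than $2^{d-1}$ indices $a$ have $\Phi(I,v,a)<Bd/2$. Call a piece *long* if its length is at least $u:=B\ell_j$, and let $\mathcal Q_a$ consist of the long pieces of $a$. For these indices, $c_a<d/2$, and so $\sum2^{-c_a}>2^{d/2-1}\ge1$. By Lemma 13, two of them, $a\ne a'$, have no long pieces with opposite labels that meet.

Each of the $m$ intervals in (4) lies in a piece of $a$ with label $1$ and in a piece of $a'$ with label $0$. One of these two pieces must have its length in $[\ell_j,B\ell_j)$. For $B=1$ this is impossible. For $B>1$, such a piece $Q$ contains exactly $\varphi(|Q|/\ell_j)$ dyadic intervals of length $\ell_j$. Hence
$$m\le\Phi(I,v,a)+\Phi(I,v,a')<Bd,$$
contrary to the choice of $B$. This proves (6).

For a coordinate set $S$, let $h_S(t)$ be the length of the largest dyadic interval containing $t$ on which all coordinates in $S$ are constant. Then
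$$\sum_v\Phi(I,v,a)=\frac1{\ell_j}\int_0^H\psi\big(h_{I\cup\{a\}}(t)/\ell_j\big)\,dt.$$
Summing (6) over the $2^j$ values of $v$ shows that, for uniformly random $a\in E$,
$$\mathbb E_a\int_0^H\psi\big(h_{I\cup\{a\}}(t)/\ell_j\big)\,dt\ \ge\ \frac{Bd}{8}.\tag{7}$$

*Step 4: One moment serves few scales.* We use backwards analysis; see [13]. Order $D$ at random, and let $I_j$ consist of the first $j$ elements. Fix $t$ and $a$.

Since $h_S(t)=\min_{i\in S}h_{\{i\}}(t)$, the value $h_{I_j\cup\{a\}}(t)$ changes at step $j$ only if the $j$-th element has the strictly smallest value $h_{\{i\}}(t)$ within $I_j$. This has probability at most $1/j$. So the range $\lceil d/2\rceil\le j\le d$ splits, in expectation, into at most $1+\ln2<2$ stretches on which the value is constant.

Within one stretch, the arguments $h_{I_j\cup\{a\}}(t)/\ell_j$ are distinct powers of two. By (5), their $\psi$-values sum to at most $\log_2B+10$. Now apply (7) with $I=I_j$, sum over the at least $d/2$ values of $j$, and take expectations. This gives
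$$\frac d2\cdot\frac{Bd}{8}\le2H\,(\log_2B+10).$$

Hence $M_m\ge Bd^2/(64(\log_2B+10))$. With $T_m\ge M_m/(2m)$ and $T_\infty\le4$, we arrive at
$$\frac{T_m}{T_\infty}\ \ge\ \frac{Bd^2}{512\,m\,(\log_2B+10)}.$$
For $m<d$ this is $\Omega(d^2/m)$. For $m\ge d$ we have $m/(2d)<B\le m/d$, and it is $\Omega\big(d/(10+\log_2(m/d))\big)$. Because $d=\Theta(\lambda)$, both are $\Omega(\lambda/\ln(1+m/\lambda))$. □

The last part of the theorem is a statement about graphs. For a graph with positive vertex weights, the *interval chromatic number* is the least makespan of a non-preemptive schedule in which adjacent vertices are never processed together. The *weighted fractional chromatic number* is the least makespan if preemption is allowed.

**Corollary 14.** Over all vertex-weighted graphs with at most $k\ge2$ vertices, the supremum of the ratio between the interval chromatic number and the weighted fractional chromatic number is $\Theta(\ln^2k)$.

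*Proof.* Regard the vertices as robots, the weights as workloads, and the edges as conflicts between whole runs. Then $M_1$ is the interval chromatic number.

A schedule with $m$ runs per robot, compressed by the factor $m$, gives a preemptive schedule. Conversely, a preemptive schedule with finitely many phases, stretched by the factor $m$, has room for $m-O(1)$ runs of each robot. So $T_\infty$ is the weighted fractional chromatic number. Now apply Theorem 6 (a), and Theorem 12 with $m=1$. □

By Theorem 12, a constant worst-case loss requires $m\ge k^{\Omega(1)}$. We close by showing that a number of runs linear in $k$ makes the loss arbitrarily small.

**Proposition 15.** Every plant in $\mathcal P_k$ satisfies $T_m\le(1+2k/m)\,T_\infty$ for all $m\in\mathbb N$.

*Proof.* We use a theorem of Stromquist and Woodall [16]: given $s\ge2$ non-atomic probability measures on a circle and $\rho\in[0,1]$, some union of at most $s-1$ arcs has measure $\rho$ under each of them.

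By repetition, we may take a reference schedule with $n>m+2k$. On $\mathbb R/n\mathbb Z$, consider the uniform measure and, for each robot, the measure that spreads mass $1/n$ uniformly over each of its spans. With $\rho=(m+2k)/n$, we obtain at most $k$ disjoint windows of total length $m+2k$.

For each robot, at most $2k$ spans contain an endpoint of a window. So at least $m$ of its spans lie entirely inside the windows, and $M_m\le m+2k$. □

## 5 Conclusion and Outlook

For plants with home positions, the optimum of the CTMP determines the best achievable throughput up to a factor $(1+o(1))\ln^2k/(2\ln2)$, and this factor is asymptotically exact. Buffers of size $O(\ln^2k)$ can already reveal nearly the whole gap. Closing the gap up to a constant for every plant takes polynomially many runs per period. Without home positions, the CTMP may declare a plant infeasible although it can be operated.

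These are worst-case results. The extremal plants have many robots and dense collision tables, and we claim no bound on the number of states in Lemma 8. The estimate in Theorem 6 (a) improves on the trivial factor $k$ only beyond about twenty robots. From a practical point of view, it would therefore be valuable to find the exact price for small $k$, and to compare $T_2$ with $T_1$ on the industrial instances of [9].

On the theoretical side, the leading constant in Corollary 14 remains open. Theorem 6 (a) bounds it by $1/(2\ln2)$, but our matching construction needs robots with many zones.
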